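\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Procedure}{Procedure}
\newcommand{\R}{\mathbb R}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\operatorname{tr}}

\title{Hankel singular values and the limits of model reduction\\ for linear switched systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a discrete-time linear switched system, exponentially stable under arbitrary switching, can be approximated in the $l_2$ gain by a linear switched system of dimension $r$. No common quadratic Lyapunov function is assumed. We define singular values $s_k$ of the input-output map as the approximation numbers of a worst-case Hankel operator. We prove that the optimal error lies between $s_{r+1}$ and
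$s_{r+1}\min\{(cr)^{r+3}\tau,\ (2r\tau)^{cr^{1/3}}\}$,
where $c$ is an absolute constant and $\tau$ is the memory of the system at accuracy $s_{r+1}>0$. The dimension of the system and the number of modes do not enter. For $r\ge2$, the linear dependence on $\tau$ is optimal up to a logarithm. The upper bound is achieved by a stable compression $(WA_qV,WB_q,C_qV)$. Among compressions, which include all mode-independent Petrov--Galerkin projections, the exponent $1/3$ is optimal. Indeed, fix an exponential bound on the impulse response and a bound $\exp(-\nu k^{\beta})$ on the decay of $s_k$. For $\beta>1/3$, compressions converge at essentially this rate. For $\beta<1/3$, they need not converge uniformly over the class at all.
\end{abstract}

\section{Introduction}

This paper concerns the question of which linear switched systems (LSSs) have accurate models of small dimension. We begin with an informal account of what balanced truncation says about it. Consider
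\begin{equation}\label{lss}
\Sigma:\quad x(t+1)=A_{q(t)}x(t)+B_{q(t)}u(t),\quad x(0)=0,\qquad y(t)=C_{q(t)}x(t),
\end{equation}
where $x(t)\in\R^n$ and the switching signal $q$ is an arbitrary sequence in a finite set $Q$. Let $\err_r(\Sigma)$ be the infimum of the $l_2$-gain errors of all LSSs of dimension at most $r$, the gain being taken over all switching signals.

If there is only one mode, the Hankel singular values $s_k$ satisfy
\begin{equation}\label{lti}
s_{r+1}\le \err_r(\Sigma)\le 2(s_{r+1}+\dots+s_n),
\end{equation}
see \cite{Glover,HP}. Thus one sequence, determined by the input-output map, says both when reduction is possible and when it is not.

Petreczky, Wisniewski and Leth \cite{PWL} extended the upper bound to LSSs which admit matrices $\mathcal P,\mathcal Q>0$ with
\begin{equation}\label{lmi}
A_q\mathcal PA_q^T+B_qB_q^T\le\mathcal P,\qquad A_q^T\mathcal QA_q+C_q^TC_q\le\mathcal Q\qquad(q\in Q).
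\end{equation}
Their bound uses the numbers $\sigma_k(\mathcal P,\mathcal Q)=\sqrt{\lambda_k(\mathcal P\mathcal Q)}$. They also showed that solvability of \eqref{lmi} passes to minimal realizations. Hence, if a minimal stable system has no such Gramians, no other realization of it has any. Even when Gramians exist, their singular values can be arbitrarily larger than the optimal error (Example~\ref{hadamard}).

\medskip\noindent\textbf{Problem formulation}
\begin{enumerate}
\item \textbf{Intrinsic singular values.} Does the input-output map of every stable LSS have singular values which bound $\err_r$ from both sides, independently of $n$ and $|Q|$?
\item \textbf{Reduction without quadratic stability.} Can the upper bound be achieved by a stable LSS of dimension at most $r$, with no restriction on the switching?
\item \textbf{Limits.} Which features of \eqref{lti} are necessarily lost? When can projecting the state succeed?
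\end{enumerate}

\noindent\textbf{Contribution of the paper}

All results are for discrete time and for systems that are exponentially stable under arbitrary switching.
\begin{itemize}
\item We define singular values $s_k$ from the input-output map and prove (Theorem~\ref{main})
\[
s_{r+1}\le\err_r(\Sigma)\le s_{r+1}\min\bigl\{(cr)^{r+3}\tau,\ (2r\tau)^{cr^{1/3}}\bigr\}.
\]
Here $c$ is absolute, and $\tau$ is, roughly, the time after which the impulse response is negligible compared with $s_{r+1}>0$.
\item The reduced system is stable and has the form $(WA_qV,WB_q,C_qV)$, which we call a compression. To construct it, we replace Gramians by norms and average truncations over many thresholds. A single truncation can expand a non-Euclidean Lyapunov norm. In the average, the expansion at each threshold is paid for by the damping caused by the higher thresholds.
\item For compressions the exponent $1/3$ is a true threshold (Theorem~\ref{threshold}). Suppose that the impulse response obeys a fixed exponential bound and that $s_k\le Me^{-\nu k^\beta}$. If $\beta>1/3$, compressions achieve essentially the same rate. If $\beta<1/3$, then for suitable fixed constants and every $r$ there is such a system on which every compression of dimension at most $r$ has error at least $1/2$.
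\item For $r\ge2$, the linear growth in $\tau$ is optimal up to a logarithm. This holds among all reduced LSSs, and already for quadratically stable systems (Theorem~\ref{memory}). The upper bound in \eqref{lti} is false for the $s_k$, with any constant in place of $2$ (Example~\ref{notail}).
\end{itemize}
These are results on what reduction can achieve. The constants are not optimized, and no efficient algorithm is claimed.

\medskip\noindent\textbf{Related work}

Balanced truncation with common Gramians is developed in \cite{SW,PWL}, following work on parameter-varying and uncertain systems \cite{WGG,BDG}. Later error bounds for switched systems use dwell time \cite{GPAF}, additional conditions on the Gramians \cite{PGB}, or a small-gain condition \cite{SU}. An a posteriori estimator is used in \cite{KMUV}. To our knowledge, no two-sided estimate of $\err_r$ was available for all stable LSSs. In method, the closest results concern tensor trains \cite{Sav,GMSC} and the approximation property of Banach spaces \cite{Enflo,Davie}. They are discussed in \S\ref{other}.

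\medskip\noindent\textbf{Outline:}
\S\ref{sys} fixes the terminology. In \S\ref{sv} we define the singular values and state the main theorem. Gramian norms are introduced in \S\ref{gram}, and the reduction procedure is analyzed in \S\ref{red}. The limits are proved in \S\ref{sharp}, and \S\ref{other} compares the results with earlier work. The lemmas are proved in the appendix.

\medskip\noindent\textbf{Notation:}
For vectors and matrices, $\|\cdot\|$ is the Euclidean and the spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. For sequences, $\|\cdot\|_2$ is the $l_2$ norm. The standard unit vectors are $\mathbf e_i$. For a word $w=q_1\cdots q_k$ we put $A_w=A_{q_k}\cdots A_{q_1}$ and $|w|=k$; the empty word gives the identity. The letter $c$ denotes positive absolute constants, which may change from line to line.

\section{Linear switched systems}\label{sys}

An LSS of dimension $n$ is a system \eqref{lss} with $A_q\in\R^{n\times n}$, $B_q\in\R^{n\times m}$ and $C_q\in\R^{p\times n}$. Its input-output map is $Y^\Sigma:(u,q)\mapsto y$, and
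\[
\|Y^\Sigma\|=\sup_{q\in Q^{\mathbb N}}\ \sup_{\|u\|_2\le1}\|Y^\Sigma(u,q)\|_2,\qquad
\err_r(\Sigma)=\inf_{\dim\hat\Sigma\le r}\|Y^\Sigma-Y^{\hat\Sigma}\|.
\]
The infimum is over all LSSs $\hat\Sigma$ with the same $Q,m,p$, stable or not. We call $\|Y^\Sigma-Y^{\hat\Sigma}\|$ the \emph{error} of $\hat\Sigma$.

We call $\Sigma$ \emph{stable} if $\|A_w\|\le M\lambda^{|w|}$ for some $M$, some $\lambda<1$ and all words $w$. It is \emph{quadratically stable} if all $A_q$ are strict contractions for one Euclidean norm.

The matrices $C_{q_k}A_{q_{k-1}}\cdots A_{q_1}B_{q_0}$ are the \emph{Markov parameters of lag} $k\ge1$. They depend only on $Y^\Sigma$. Let $h_k$ be the largest of their norms. Then
\begin{equation}\label{markov}
\sup_k h_k\le\|Y^\Sigma\|\le\sum_k h_k .
\end{equation}

\begin{Definition}[Memory]
For a stable $\Sigma$ and $\varepsilon>0$, the \emph{memory} $\tau(\varepsilon)$ is the smallest integer $\tau\ge1$ with $\sum_{k>\tau}2^{k/\tau}h_k\le\varepsilon$.
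\end{Definition}

If $h_k\le M\lambda^k$ with $0<\lambda<1$, then
\begin{equation}\label{tau}
\tau(\varepsilon)\le\Bigl\lceil\frac2{1-\lambda}\ln\Bigl(2+\frac{2M}{(1-\lambda)\varepsilon}\Bigr)\Bigr\rceil .
\end{equation}
Indeed, for this value of $\tau$ we have $2^{1/\tau}\le\lambda^{-1/2}$, so the sum is at most $2M\lambda^{\tau/2}/(1-\lambda)\le\varepsilon$.

\begin{Definition}[Compression]
A \emph{compression} of $\Sigma$ of dimension $r$ is an LSS with matrices $(WA_qV,WB_q,C_qV)$, where $V\in\R^{n\times r}$ and $W\in\R^{r\times n}$ do not depend on $q$.
\end{Definition}

Petrov--Galerkin projections, including balanced truncation with common Gramians, are the case $WV=I$. A compression of a compression is again a compression.

We use the following facts from realization theory \cite[\S2]{PWL}. An LSS is \emph{minimal} if and only if the columns of the matrices $A_wB_q$ span $\R^n$ and the rows of the matrices $C_qA_w$ span $\R^n$. Every LSS has a minimal compression with the same input-output map. If a minimal LSS has bounded Markov parameters, then the products $A_w$ are bounded, as one sees by testing them against finitely many spanning rows and columns. See \cite{PORD} for related stability results.

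\section{Singular values and their system-theoretic interpretation}\label{sv}

A Hankel operator maps past inputs to future outputs. For an LSS we collect all past and all future switching signals in one operator.

Let $\mathcal U_-$ be the space of families $u=(u_w)_{w\in Q^{\mathbb N}}$ of sequences in $\R^m$ with only finitely many nonzero entries $u_w(i)$ in total. Here $w_i$ and $u_w(i)$ stand for the mode and the input at time $-1-i$. Let $\mathcal Y_+$ be the space of bounded families $y=(y_f)_{f\in Q^{\mathbb N}}$ in $l_2(\R^p)$. The norms are
\[
\|u\|=\sum_w\|u_w\|_2,\qquad \|y\|=\sup_f\|y_f\|_2 .
\]
For $0<\rho\le1$ define
\[
R_\rho u=\sum_{w}\sum_{i\ge0}\rho^{-i}A_{w_0}\cdots A_{w_{i-1}}B_{w_i}u_w(i),\qquad
(O_\rho x)_f(t)=\rho^{-t}C_{f_t}A_{f_{t-1}}\cdots A_{f_0}x,
\]
and $H_\rho=O_\rho R_\rho$. The operator $H_\rho$ has one block for each pair $(f,w)$, and its norm is the supremum of the $l_2$ operator norms of the blocks. The entry $(t,i)$ of a block is $\rho^{-t-i}$ times a Markov parameter of lag $t+i+1$. In particular, the part of $H_\rho$ formed by the entries of lag $k$ has norm at most $\rho^{-k}h_k$.

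\begin{Definition}[Singular values]
The \emph{Hankel operator} of a stable LSS is $H=H_1:\mathcal U_-\to\mathcal Y_+$. Its \emph{singular values} are
\[
s_k=\inf\{\|H-G\| : G:\mathcal U_-\to\mathcal Y_+\text{ linear},\ \operatorname{rank}G<k\}.
\]
\end{Definition}

These numbers depend only on $Y^\Sigma$. For $|Q|=1$ they are the classical Hankel singular values.

\begin{Theorem}[Two-sided bound]\label{main}
There is an absolute constant $c$ such that the following holds for every stable discrete-time LSS $\Sigma$ and every $r\ge1$.
\begin{enumerate}
\item $\err_r(\Sigma)\ge s_{r+1}$.
\item Let $\varepsilon>0$, $\varepsilon\ge s_{r+1}$ and $\tau=\tau(\varepsilon)$. Then $\Sigma$ has a stable compression $\hat\Sigma$ of dimension at most $r$ with
\begin{equation}\label{upper}
\|Y^\Sigma-Y^{\hat\Sigma}\|\le\varepsilon\,\min\bigl\{(cr)^{r+3}\tau,\ (2r\tau)^{cr^{1/3}}\bigr\}.
\end{equation}
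\end{enumerate}
\end{Theorem}

\begin{proof}[Proof of part 1]
Let $\hat\Sigma$ have dimension at most $r$ and finite error $\gamma$, and define $\hat H$ by the same formulas as $H$. A block of $H-\hat H$, applied to a finitely supported sequence, gives a tail of an output of $Y^\Sigma-Y^{\hat\Sigma}$ for an input of the same norm. Hence $\hat H$ maps into $\mathcal Y_+$ and $\|H-\hat H\|\le\gamma$. Since $\hat H$ factors through the state space of $\hat\Sigma$, its rank is at most $r$.
\end{proof}

Part 2 is proved in \S\ref{red}.

\begin{Remark}
If \eqref{lmi} holds, then $s_k\le\sigma_k(\mathcal P,\mathcal Q)$ for all $k$. Indeed, the energy inequalities of \cite[\S5]{PWL} say that $\mathcal P^{-1/2}R_1$ and $O_1\mathcal Q^{-1/2}$ are contractions. So it suffices to truncate the singular value decomposition of $\mathcal Q^{1/2}\mathcal P^{1/2}$. The next example shows that there is no converse.
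\end{Remark}

\begin{Example}\label{hadamard}
Let $n=|Q|$ be a power of $2$, $A_q=0$ and $B_q=\mathbf e_q$, and let $C_q$ be the $q$th row of a Hadamard matrix. Then $\|Y^\Sigma\|=1$ and $\tau(\varepsilon)=1$ for all $\varepsilon$. Inequalities \eqref{lmi} give $B_q^T\mathcal P^{-1}B_q\le1$ and $C_q\mathcal Q^{-1}C_q^T\le1$. Summing over $q$ gives $\tr\mathcal P^{-1}\le n$ and $\tr\mathcal Q^{-1}\le1$. Hence
\[
\sum_k\sigma_k(\mathcal P,\mathcal Q)^{-1}\le\|\mathcal P^{-1/2}\|_F\|\mathcal Q^{-1/2}\|_F\le\sqrt n .
\]
So every pair of Gramians has $\sigma_k(\mathcal P,\mathcal Q)\ge\sqrt n/2$ for $k\le n/2$, although $\err_r(\Sigma)\le1$ for all $r$.
\end{Example}

\section{Gramian norms}\label{gram}

\begin{Definition}[Gramian pair]
Let $0<\rho<1$. Two norms $|\cdot|_{\rm c}$ and $|\cdot|_{\rm o}$ on $\R^n$ form a \emph{$\rho$-Gramian pair} of $\Sigma$ if, for all $x,u,q$,
\begin{equation}\label{pair}
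|A_qx+B_qu|_{\rm c}^2\le\rho^2|x|_{\rm c}^2+\|u\|^2,\qquad
\rho^{-2}|A_qx|_{\rm o}^2+\|C_qx\|^2\le|x|_{\rm o}^2 .
\end{equation}
A subspace $E\subseteq\R^n$ has \emph{defect} $a>0$ if for every $x$ there is $e\in E$ with $|x-e|_{\rm o}\le a|x|_{\rm c}$.
\end{Definition}

For $|x|_{\rm c}^2=x^T\mathcal P^{-1}x$, $|x|_{\rm o}^2=x^T\mathcal Qx$ and $\rho=1$, conditions \eqref{pair} become \eqref{lmi}. Unlike quadratic Gramians, Gramian norms exist for every stable minimal LSS.

\begin{Lemma}\label{exist}
Let $\Sigma$ be stable and minimal. Let $r,\varepsilon,\tau$ be as in Theorem~\ref{main}, and let $\rho=2^{-1/\tau}$. Then $\Sigma$ has a $\rho$-Gramian pair and a subspace of dimension at most $r$ with defect $30r\varepsilon$.
\end{Lemma}

Fix a $\rho$-Gramian pair and a subspace $E$ of dimension at most $r$ with defect $a$. For a \emph{level} $\omega>0$ define the norm
\[
K_\omega(x)=\min_{x=x_0+x_1}\bigl(\omega^{-2}|x_0|_{\rm o}^2+|x_1|_{\rm c}^2\bigr)^{1/2}.
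\]
This is a form of Peetre's $K$-functional \cite{BL}. It is nonincreasing in $\omega$, and $K_\omega(x)\le|x|_{\rm o}/\omega$. Applying \eqref{pair} to $A_qx_0+(A_qx_1+B_qu)$ gives
\begin{equation}\label{Kdiss}
K_\omega(A_qx+B_qu)^2\le\rho^2K_\omega(x)^2+\|u\|^2 .
\end{equation}
Thus each level supplies a Lyapunov norm. The next lemma replaces the balancing transformation.

\begin{Lemma}[Balancing]\label{balance}\
\begin{enumerate}
\item[(a)] There is a projection $F$ onto $E$ with $|x-Fx|_{\rm o}\le3\sqrt r\,aK_a(x)$ for all $x$.
\item[(b)] For every $\omega\ge a$ and every subspace $Z\subseteq E$ of dimension $d$ there is a linear map $S:Z\to E$ with
\[
\max\{K_a(Sz),\ |z-Sz|_{\rm o}/\omega\}\le\sqrt{2d}\,K_\omega(z)\qquad(z\in Z).
\]
\item[(c)] There is a basis of $E$, with a number $\sigma_i>0$ attached to its $i$th vector, with the following property. Let $\omega\ge a$. Let $\Pi$ be a coordinate projection such that $\sigma_i\ge\omega$ for the retained coordinates and $\sigma_i\le\omega$ for the others. Then
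\[
\max\{K_a(\Pi z),\ |z-\Pi z|_{\rm o}/\omega\}\le3\sqrt r\,K_\omega(z)\qquad(z\in E).
\]
\end{enumerate}
\end{Lemma}

Both lemmas are proved in Appendix~\ref{appA}.

\section{Model reduction by tapered truncation}\label{red}

\begin{Procedure}[Tapered truncation]\label{proc}
The data are a $\rho$-Gramian pair of $\Sigma$ and a subspace $E$ of dimension at most $r$ with defect $a$.
\begin{enumerate}
\item Find the projection $F$ and the basis of Lemma~\ref{balance}.
\item Choose linear maps $P_1,\dots,P_J$ on $E$ and weights $\mu_j\ge0$ with sum $1$. Use the better of the two constructions in Appendix~\ref{appB}, with $\theta=(1-\rho)/2$. Each $P_j$ that is used retains the coordinates with large $\sigma_i$ and discards those with small $\sigma_i$. The threshold increases with $j$.
\item Put $\Phi=\sum_j\mu_jP_jF$, and factor $\Phi=VW$ with $V$ having $\operatorname{rank}\Phi$ columns.
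\item Return the compression $\hat\Sigma$ with matrices $(WA_qV,WB_q,C_qV)$.
\end{enumerate}
\end{Procedure}

\begin{Theorem}[Error bound]\label{bound}
The LSS returned by Procedure~\ref{proc} is stable, has dimension at most $r$, and satisfies
\[
\|Y^\Sigma-Y^{\hat\Sigma}\|\le\frac{a}{1-\rho}\,\min\Bigl\{(625r)^{r+2},\ \Bigl(\frac{2r}{1-\rho}\Bigr)^{cr^{1/3}}\Bigr\}.
\]
\end{Theorem}

The main step is the following lemma, proved in Appendix~\ref{appB}.

\begin{Lemma}[Tapering]\label{taper}
Let $0<\theta\le1/2$. The maps $P_j$ and weights $\mu_j$ can be chosen so that some norm $N$ on $\R^n$ satisfies
\begin{equation}\label{N}
N(A_qx+B_qu)^2\le\rho^2N(x)^2+\|u\|^2,\quad
N(\Phi x)\le(1+\theta)N(x),\quad
|x-\Phi x|_{\rm o}\le\eta N(x),
\end{equation}
with $\eta\le a\min\{(625r)^{r+2},(2r/\theta)^{cr^{1/3}}\}$.
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{bound}]
The range of $\Phi$ lies in $E$, so $\dim\hat\Sigma\le r$. For $\theta=(1-\rho)/2$ we have $(1+\theta)^2\rho\le1$. Hence
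\[
N(V\,WA_qVz)=N(\Phi A_qVz)\le\sqrt\rho\,N(Vz).
\]
Since $V$ is injective, $\hat\Sigma$ is stable.

Fix an input and a switching signal. Let $\hat x(t)$ be $V$ times the state of $\hat\Sigma$, and put $\tilde x(t)=A_{q(t)}\hat x(t)+B_{q(t)}u(t)$, with $\tilde x(-1)=0$. Then $\hat x(t+1)=\Phi\tilde x(t)$, and the output of $\hat\Sigma$ is $\hat y(t)=C_{q(t)}\hat x(t)$. By \eqref{N},
\[
N(\tilde x(t))^2\le\rho N(\tilde x(t-1))^2+\|u(t)\|^2,\qquad\text{so}\qquad
\sum_tN(\tilde x(t))^2\le\frac{\|u\|_2^2}{1-\rho}.
\]
The difference $e=x-\hat x$ satisfies $e(0)=0$ and $e(t+1)=A_{q(t)}e(t)+(I-\Phi)\tilde x(t)$. By the Cauchy--Schwarz inequality, \eqref{N} and \eqref{pair},
\begin{align*}
|e(t+1)|_{\rm o}^2&\le\rho^{-2}|A_{q(t)}e(t)|_{\rm o}^2+\frac{\eta^2N(\tilde x(t))^2}{1-\rho^2}\\
&\le|e(t)|_{\rm o}^2-\|y(t)-\hat y(t)\|^2+\frac{\eta^2N(\tilde x(t))^2}{1-\rho}.
\end{align*}
Summing over $t$ gives $\|y-\hat y\|_2\le\eta\|u\|_2/(1-\rho)$.
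\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, part 2]
Replace $\Sigma$ by the minimal compression obtained by restricting to the span-reachable subspace and dividing by the unobservable one. It is stable and has the same $h_k$ and $s_k$. Apply Lemma~\ref{exist} and Theorem~\ref{bound}. Since $a=30r\varepsilon$ and $1-\rho=1-2^{-1/\tau}\ge1/(2\tau)$, we obtain \eqref{upper}.
\end{proof}

\section{Limits of model reduction}\label{sharp}

\subsection{The exponent $1/3$}

For $M,\nu,\beta>0$ and $0<\lambda<1$, let $\mathcal C_\beta(M,\lambda,\nu)$ be the class of stable LSSs, of any dimension and with any number of modes, inputs and outputs, such that
\[
h_k\le M\lambda^k\quad\text{and}\quad s_k\le Me^{-\nu k^\beta}\qquad(k\ge1).
\]

\begin{Theorem}[Threshold for compressions]\label{threshold}\
\begin{enumerate}
\item Let $\beta>1/3$ and $\nu'<\nu$. There is $M'$, depending only on $M,\lambda,\nu,\nu',\beta$, such that for every $r\ge1$ every $\Sigma\in\mathcal C_\beta(M,\lambda,\nu)$ has a stable compression of dimension at most $r$ with error at most $M'e^{-\nu'r^\beta}$.
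\item Let $0<\beta<1/3$. There are $M,\nu>0$ such that for every $r\ge1$ some $\Sigma\in\mathcal C_\beta(M,\frac12,\nu)$ has no compression of dimension at most $r$ with error less than $1/2$.
\end{enumerate}
In particular, part 2 of Theorem~\ref{main} is false with any exponent smaller than $1/3$.
\end{Theorem}

\begin{proof}
For part 1, take $\varepsilon=Me^{-\nu r^\beta}$ in Theorem~\ref{main}. By \eqref{tau}, $\tau=O(r^\beta)$, so the second factor in \eqref{upper} is $\exp O(r^{1/3}\ln 2r)$. With a smaller exponent the same argument would contradict part 2, which gives the last assertion.

For part 2 we adapt the trace argument of Enflo and Davie \cite{Enflo,Davie}.

\textbf{Step 1: the state space.}
Put $n_j=\lceil j^{1/\beta-1}\rceil$ and $\vartheta_j=c_0\sqrt{\ln n_j/n_j}$, where $c_0$ is an absolute constant fixed below. Since $1/\beta-1>2$, the series $\sum\vartheta_j$ converges. Choose $j_0$, depending only on $\beta$, such that
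\[
2\le n_j\le n_{j+1}\le2n_j\quad(j\ge j_0),\qquad 6\sum_{j\ge j_0}\vartheta_j\le\frac14,\qquad 33\sum_{j\ge j_0}n_j^{-2}<1 .
\]
Given $r$, choose $j_1\ge j_0$ with $6\sqrt r\,\vartheta_{j_1}\le1/4$.

The state space is the orthogonal sum of Euclidean spaces $X_j$ of dimension $n_j$, for $j_0\le j\le j_1+1$. Let $\Pi_j$ be the orthogonal projection onto $X_j$. For $j_0\le j\le j_1$ put
\[
U_j=X_j\oplus X_{j+1},\qquad \Delta_j=\Pi_j/n_j-\Pi_{j+1}/n_{j+1}.
\]
Then $\tr\Delta_j=0$, $\|\Delta_j\|=1/n_j$ and $\dim U_j\le3n_j$.

We claim that there are orthonormal bases $Z_j$ of $U_j$ such that
\begin{equation}\label{flat}
n_j|z^T\Delta_jz'|\le\vartheta_j\qquad\text{for all }i,j\text{ and all }z\in Z_j,\ z'\in Z_i .
\end{equation}
Choose the bases independently and uniformly at random. Only the pairs with $|i-j|\le1$ matter, and there are at most $33n_j^2$ of them for each $j$. L\'evy's inequality \cite[\S5.1]{Ver} states that a $2$-Lipschitz function of a uniform unit vector in $\R^d$ deviates from its mean by more than $t$ with probability at most $2e^{-cdt^2}$.

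If $z'=z$, then $n_jz^T\Delta_jz$ is $2$-Lipschitz in $z$ and has mean zero. Otherwise, condition on $z'$. Then $z$ is uniform on the unit sphere of $U_j$ or of $U_j\cap z'^\perp$, and $n_jz^T\Delta_jz'$ is linear and $1$-Lipschitz in $z$. In all cases $d\ge n_j$. So, for a suitable $c_0$, each inequality in \eqref{flat} fails with probability at most $n_j^{-4}$. The claim follows from the union bound.

\textbf{Step 2: the system.}
For $z\in Z_j$ put $\ell_z=n_j\Delta_jz/\vartheta_j$. Then $\|\ell_z\|\le1/\vartheta_j$, and $|\ell_z^Tz'|\le1$ for all basis vectors $z'$. The modes are the triples $q=(j,z,z')$ with $z,z'\in Z_j$, and
\[
A_q=\tfrac12z'\ell_z^T,\qquad B_q=B,\qquad C_q=B^T,
\]
where $B$ is an isometry of $\R^{n_{j_0}}$ onto $X_{j_0}$. A product of $k\ge1$ matrices $A_q$ is $2^{-k}z'\ell_z^T$, for some basis vectors $z,z'$, times a scalar of modulus at most $1$. So $\Sigma$ is stable. Since $\ell_z^TB=0$ unless $z\in Z_{j_0}$, we get $h_k\le M_02^{-k}$ with $M_0=2\max\{1,1/\vartheta_{j_0}\}$.

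In a nonzero Markov parameter, the first matrix $A_q$ to act has index $j=j_0$, and the indices of consecutive matrices differ by at most one. For $k\ge0$, replace $A_q$ by zero whenever $j\ge j_0+k$. This leaves the Markov parameters of lag at most $k$ unchanged, and each of the others is unchanged or becomes zero. By \eqref{markov}, the error is at most $M_02^{-k}$. The state of the new system stays in the sum of the $X_j$ with $j\le j_0+k$, which has dimension at most $2(j_0+k)^{1/\beta}$.

By part 1 of Theorem~\ref{main}, $s_i\le M_02^{-k}$ for $i>2(j_0+k)^{1/\beta}$. Also $s_i\le M_0$ for all $i$. Hence $s_i\le M_02^{j_0+1-(i/2)^\beta}$ for all $i$. So $\Sigma\in\mathcal C_\beta(M,\frac12,\nu)$ with $M=2^{j_0+1}M_0$ and $\nu=2^{-\beta}\ln2$. These constants do not depend on $r$.

\textbf{Step 3: traces.}
Suppose that a compression of dimension at most $r$ has error less than $1/2$. We may assume that it is minimal. Its Markov parameters are bounded by \eqref{markov}, so the products of its state matrices are bounded.

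Put $\Phi=VW$. The matrix $WA_qV$ has rank at most one, trace $\frac12\ell_z^T\Phi z'$, and bounded powers. Therefore $|\ell_z^T\Phi z'|\le2$, that is,
\begin{equation}\label{entries}
|z^T\Delta_j\Phi z'|\le2\vartheta_j/n_j\qquad(z,z'\in Z_j).
\end{equation}
Let $t_j=\tr(\Pi_j\Phi)/n_j$. The Markov parameters of lag one give $\|I-B^T\Phi B\|<1/2$, so $t_{j_0}>1/2$. By \eqref{entries},
\[
|t_j-t_{j+1}|=|\tr(\Delta_j\Phi)|=\Bigl|\sum_{z\in Z_j}z^T\Delta_j\Phi z\Bigr|\le6\vartheta_j .
\]
Hence $t_{j_1}>1/4$.

On the other hand, by \eqref{entries}, the diagonal block of $\Delta_j\Phi$ on $U_j$ has Frobenius norm at most $6\vartheta_j$. Its diagonal block on $X_j$ is $\Pi_j\Phi\Pi_j/n_j$, which has trace $t_j$ and rank at most $r$. Thus $|t_{j_1}|\le6\sqrt r\,\vartheta_{j_1}\le1/4$, a contradiction.
\end{proof}

\begin{Remark}
Part 2 is a statement about compressions. As Step 2 shows, the systems constructed there do have accurate small models, but these cannot be obtained by projecting the state. We leave open the case $\beta=1/3$, and the optimal dependence on $r$ when arbitrary reduced LSSs are allowed.
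\end{Remark}

\subsection{Dependence on the memory}

\begin{Theorem}\label{memory}
For all integers $T\ge2$ and $r\ge1$ there is a quadratically stable LSS with $m=p=1$ such that
\[
s_3\le1/T,\qquad \tau(1/T)\le cT\ln T,\qquad \err_r(\Sigma)\ge1/3 .
\]
Hence, for fixed $r\ge2$, the factor multiplying $\varepsilon$ in \eqref{upper} cannot be $o(\tau/\ln\tau)$, even if arbitrary reduced LSSs are allowed.
\end{Theorem}

\begin{proof}
Let $\lambda=1-1/T$ and $Q=\{1,\dots,D\}$, with $D$ chosen below. On $\R\times\R^D\times\R$ consider
\[
x_1^+=\lambda x_1+u/T,\qquad z^+=x_1\mathbf e_q,\qquad x_2^+=\lambda x_2+\mathbf e_q^Tz/T,\qquad y=x_2,
\]
where $+$ denotes the next time step. The state matrices are block triangular with diagonal blocks $\lambda,0,\lambda$. Rescaling the blocks shows that $\Sigma$ is quadratically stable.

The filter $x^+=\lambda x+u/T$ has $l_2$ gain $1$, and its impulse response has $l_2$ norm at most $T^{-1/2}$. So $\|Y^\Sigma\|\le1$. Along any past switching signal, an input of unit energy produces $\|z\|\le T^{-1/2}$. The state $(0,z,0)$ produces an output of norm at most $T^{-1/2}\|z\|$. Dropping $z$ between $R_1$ and $O_1$ leaves an operator of rank at most two, so $s_3\le1/T$. Moreover $h_k\le k\lambda^{k-3}/T^2\le4\lambda^{k/2}$, and \eqref{tau} gives the bound on the memory.

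Let $u=1$ on $[0,T_1)$ and $u=0$ afterwards. Under a constant switching signal the step response tends to $1$. So we can fix $T_1$, depending only on $T$, such that the output has norm at least $0.9\sqrt{T_1}$ on $[0,T_1)$. Under an alternating signal $i,j,i,j,\dots$ with $i\ne j$, the output is zero.

Suppose that $\hat\Sigma$ is minimal, has dimension at most $r$, and has error less than $1/3$. Then, for all $i\neq j$, its outputs under $i,i,i,\dots$ and under $i,j,i,\dots$ differ on $[0,T_1)$ by at least $0.2\sqrt{T_1}$ in norm.

The Markov parameters of $\hat\Sigma$ are bounded by $2$. By minimality, $|x|_*=\sup_{q,w}|\hat C_q\hat A_wx|$ is a norm. With respect to it, $\hat A_q$ and $\hat C_q$ have norm at most $1$, and $\hat B_q$ has norm at most $2$. So the triples $(\hat A_q,\hat B_q,\hat C_q)$, with the maximum of the three norms, lie in a ball of radius $2$ in a space of dimension at most $r^2+2r$.

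Let $\delta=1/(20T_1^2)$ and take $D>(1+4/\delta)^{r^2+2r}$. By comparing volumes, two modes $i\ne j$ have triples within distance $\delta$. By telescoping, the Markov parameters of lag $k$ along the two signals differ by at most $2(k+1)\delta$. The two outputs therefore differ by at most $2T_1^2\delta=0.1$ at each time in $[0,T_1)$, a contradiction.
\end{proof}

The construction uses many modes. Two modes and three states already rule out the classical tail bound.

\begin{Example}\label{notail}
Let $Q=\{1,2\}$, $u,z\in\R^2$, $\lambda=1-1/T$, and
\[
z^+=u,\qquad x^+=\lambda x+\mathbf e_q^Tz/T,\qquad y=x .
\]
As above, this LSS is quadratically stable and $s_2\le T^{-1/2}$. So $\sum_{k\ge2}s_k\le2T^{-1/2}$.

Let $\hat\Sigma$ have dimension one. Given $q(t)$, choose a unit vector $u(t)\in\ker\hat B_{q(t)}$ with a coordinate that is at least $1/\sqrt2$, and let $q(t+1)$ be the index of that coordinate. Then $\hat y=0$, while $\liminf y(t)\ge1/\sqrt2$. Cutting off the input at a large time shows that $\err_1(\Sigma)\ge1/\sqrt2$ for every $T$.
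\end{Example}

\section{Relationship with other work}\label{other}

The bound of \cite{PWL} is computed from linear matrix inequalities and contains no memory factor. Theorem~\ref{main} applies to every stable discrete-time LSS and is accompanied by a lower bound. Examples~\ref{hadamard} and~\ref{notail} show that neither kind of singular value has both advantages: the $\sigma_k(\mathcal P,\mathcal Q)$ give no lower bound, and the $s_k$ give no tail bound. Necessary and sufficient conditions for reducibility were obtained in \cite{BDG}, but for uncertain systems and a norm defined through quadratic scalings. Non-quadratic energy functions also underlie nonlinear balancing \cite{Sch}, where the coordinate changes and the reduced models are nonlinear.

The Markov parameters of a fixed lag form a tensor. Savostyanov \cite{Sav}, for the maximum norm, and Guth Jarkovsk\'y et al.\ \cite{GMSC}, for the trace norm, merge rank-$r$ approximations of the unfoldings of a tensor of length $L$ into one tensor train. They meet the same obstacle as we do, namely that projections are not contractions. The loss in \cite{GMSC} is $(2r+1)^{\log_2L+1}$, and that in \cite{Sav} has a similar form with a condition number. This is milder in $r$ than \eqref{upper}. However, the cores of a tensor train depend on the position, so their direct realization as an LSS has dimension of order $rL$. Theorem~\ref{main} uses one $r\times r$ matrix per mode and controls products of unbounded length.

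The chain of slowly varying traces in Theorem~\ref{threshold} is the mechanism by which Enflo \cite{Enflo} and Davie \cite{Davie} built Banach spaces without the approximation property. What is added here is its realization by a stable LSS with rapidly decaying singular values, and the matching upper bound.

\appendix
\section{Proofs of Lemmas~\ref{exist} and~\ref{balance}}\label{appA}

We use three classical facts about a real normed space $Z$ of finite dimension $d$; see \cite{Woj}.
\begin{itemize}
\item (Auerbach) $Z$ has a basis of unit vectors whose coordinate functionals have norm $1$.
\item (John) Some Euclidean norm $|\cdot|$ satisfies $|z|\le\|z\|_Z\le\sqrt d\,|z|$.
\item (Kadec--Snobar) If $Z$ is a subspace of a normed space, there is a projection onto $Z$ of norm at most $\sqrt d$. By duality, if $Z$ is a quotient of a finite-dimensional normed space, the quotient map has a linear right inverse of norm at most $\sqrt d$.
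\end{itemize}

\begin{proof}[Proof of Lemma~\ref{exist}]
Since $\sum_k\rho^{-k}h_k<\infty$, the operator $H_\rho$ is bounded. By minimality, $R_\rho$ is onto and $O_\rho$ is injective. Hence
\[
|x|_{\rm o}=\|O_\rho x\|,\qquad |x|_{\rm c}=\inf\{\|u\|:R_\rho u=x\}
\]
are finite. They are norms, because $0<|x|_{\rm o}\le\|H_\rho\|\,|x|_{\rm c}$ for $x\ne0$.

The second inequality in \eqref{pair} follows by restricting the supremum to futures that start with $q$. For the first, let $x=R_\rho u$ and $v\in\R^m$. Choose finitely supported weights $\pi_w\ge0$ with sum $1$ and $\|u_w\|_2=\pi_w\|u\|$. Define
\[
u'_{qw}=(\pi_wv,\ \rho u_w(0),\ \rho u_w(1),\dots),
\]
and let $u'$ vanish on the pasts that do not start with $q$. Then $R_\rho u'=A_qx+B_qv$ and $\|u'\|^2=\|v\|^2+\rho^2\|u\|^2$. Take the infimum over $u$.

Write $H_\rho=H'_\rho+H''_\rho$, where $H'_\rho$ contains the entries of lag at most $\tau$, and split $H_1$ in the same way. By the definition of $\tau$, both $H''_\rho$ and $H''_1$ have norm at most $\varepsilon$. Let $\Omega$ multiply the $i$th entry of every sequence by $\rho^{-\min(i,\tau)}$. Then $\|\Omega\|\le2$ and $H'_\rho=\Omega H'_1\Omega$. Choose $G_1$ of rank at most $r$ with $\|H-G_1\|\le\frac54\varepsilon$, and put $G=\Omega G_1\Omega$. Then
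\[
\|H_\rho-G\|\le4(\tfrac54\varepsilon+\varepsilon)+\varepsilon=10\varepsilon .
\]

An Auerbach basis of $\mathcal U_-/\ker G$ gives at most $r$ functionals $\varphi_i$ of norm $1$ and vectors $u^i$ of norm at most $2$, such that $u-\sum_i\varphi_i(u)u^i\in\ker G$ for all $u$. Therefore
\[
\Bigl|R_\rho u-\sum_i\varphi_i(u)R_\rho u^i\Bigr|_{\rm o}\le10\varepsilon(1+2r)\|u\|\le30r\varepsilon\|u\|.
\]
So the span of the vectors $R_\rho u^i$ has defect $30r\varepsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{balance}]
(a) Let $F$ be a projection onto $E$ of $|\cdot|_{\rm o}$-norm at most $\sqrt r$. Then $|x-Fx|_{\rm o}$ is at most $1+\sqrt r$ times the $|\cdot|_{\rm o}$-distance from $x$ to $E$. If $x=x_0+x_1$ is optimal for $K_a(x)$, this distance is at most $|x_0|_{\rm o}+a|x_1|_{\rm c}\le\sqrt2\,aK_a(x)$.

(b) Let $z\in E$, and let $z=x_0+x_1$ be optimal for $K_\omega(z)$. Choose $e\in E$ with $|x_1-e|_{\rm o}\le a|x_1|_{\rm c}$. Then $K_a(e)\le\sqrt2\,|x_1|_{\rm c}$ and $|z-e|_{\rm o}/\omega\le|x_0|_{\rm o}/\omega+|x_1|_{\rm c}$. Thus
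\begin{equation}\label{split}
\max\{K_a(e),\ |z-e|_{\rm o}/\omega\}\le\sqrt2\,K_\omega(z).
\end{equation}
The left-hand side is a norm of $(z,e)\in Z\times E$. By \eqref{split}, the quotient norm induced on $Z$ by $(z,e)\mapsto z$ is at most $\sqrt2K_\omega$. A linear right inverse of norm at most $\sqrt d$ has the form $z\mapsto(z,Sz)$, and this $S$ is as required.

(c) Apply John's theorem to $K_a$ and to $|\cdot|_{\rm o}$ on $E$, and diagonalize the two quadratic forms simultaneously. This gives coordinates $\xi$ and a matrix $\Lambda=\operatorname{diag}(\sigma_i)$ with
\[
\|\xi\|\le K_a(z)\le\sqrt r\,\|\xi\|,\qquad \|\Lambda\xi\|\le|z|_{\rm o}\le\sqrt r\,\|\Lambda\xi\| .
\]
Consider the norm $\psi(z)=(\sum_i\min\{1,\sigma_i/\omega\}^2\xi_i^2)^{1/2}$. Both $K_a(\Pi z)$ and $|z-\Pi z|_{\rm o}/\omega$ are at most $\sqrt r\,\psi(z)$. With $e$ from \eqref{split},
\[
\psi(z)\le\psi(e)+\psi(z-e)\le K_a(e)+|z-e|_{\rm o}/\omega\le3K_\omega(z).\qedhere
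\]
\end{proof}

\section{Proof of Lemma~\ref{taper}}\label{appB}

We first give a criterion for \eqref{N}, and then meet it in two ways.

\subsection*{A criterion}

Let $\kappa\ge2$ and $\omega_1=80ra$. Let $\omega_1,\dots,\omega_J$ be levels with $\omega_b\ge\kappa^{b-1}\omega_1$. Put $v_b=\kappa^{J-b}$ for $1\le b\le J$, put $v_0=13\sqrt r\,v_1$, and define
\[
N_1(x)=\max_{1\le b\le J}K_{\omega_b}(x)/v_b,\qquad N(x)=\max\{N_1(x),\ K_a(x)/v_0\}.
\]
All $v_b$ are at least $1$, so \eqref{Kdiss} gives the first inequality in \eqref{N}.

Let $\mu_j\ge0$ have sum $1$, and put $\delta_b=\sum_{j\ge b}\mu_j$. Suppose that for each $j$ with $\mu_j>0$ there are positive numbers $\alpha_j\le13\sqrt r$ and $\zeta_j$ such that
\begin{equation}\label{S}
K_a(P_jz)\le\frac{\alpha_jv_j}{\kappa}N_1(z),\qquad |z-P_jz|_{\rm o}\le\alpha_j\zeta_jv_jN_1(z)\qquad(z\in E).
\end{equation}
Terms with $\mu_j=0$ are omitted from all sums. Put $f_b=\kappa^{b-1}\omega_1/(2\omega_b)\le1/2$, and suppose that
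\begin{equation}\label{C}
f_b+2\sum_{j<b}\mu_j\alpha_j\frac{\zeta_j}{\omega_b}\kappa^{b-j}+2\sum_{j\ge b}\mu_j\alpha_j\kappa^{b-j-1}\le\delta_b+\theta\qquad(1\le b\le J).
\end{equation}
We claim that \eqref{N} then holds with
\begin{equation}\label{eta}
\eta=\tfrac12\omega_1v_1+26\sqrt r\sum_j\mu_j\zeta_jv_j .
\end{equation}

To see this, let $N(x)\le1$ and $z=Fx$. By Lemma~\ref{balance}(a),
\[
|x-z|_{\rm o}\le3\sqrt r\,av_0=39rav_1\le\tfrac12\omega_1v_1 .
\]
Hence $K_{\omega_b}(z)\le(1+f_b)v_b$, and in particular $N_1(z)\le2$. For each $b$,
\[
\Phi x=(1-\delta_b)z-\sum_{j<b}\mu_j(z-P_jz)+\sum_{j\ge b}\mu_jP_jz .
\]
Estimate $K_{\omega_b}$ of the first sum by $|\cdot|_{\rm o}/\omega_b$, and of the second by $K_a$. By \eqref{S}, $K_{\omega_b}(\Phi x)/v_b$ is at most $1-\delta_b$ plus the left-hand side of \eqref{C}. So it is at most $1+\theta$. Also $K_a(\Phi x)\le\sum_j2\mu_j\alpha_jv_j/\kappa\le v_0$. Thus $N(\Phi x)\le1+\theta$. Finally, $x-\Phi x=(x-z)+\sum_j\mu_j(z-P_jz)$ gives $|x-\Phi x|_{\rm o}\le\eta$.

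\subsection*{First construction: thresholds in the gaps}

Let $\kappa=25\sqrt r$ and $\alpha_j=3\sqrt r$. List $\omega_1$ and the numbers $\sigma_i>\omega_1$ in increasing order. Cut the list wherever the ratio of two neighbours is at least $\kappa^2$. This produces $J\le r+1$ groups. Let $\omega_b$ and $\zeta_b$ be the smallest and the largest member of the $b$th group, so that $\omega_{b+1}\ge\kappa^2\zeta_b$.

Let $P_j$ be the coordinate projection that retains the coordinates with $\sigma_i>\zeta_j$. In particular $P_J=0$. Lemma~\ref{balance}(c) at the level $\omega_{j+1}$ gives the first part of \eqref{S} for $j<J$. At the level $\zeta_j\ge\omega_j$ it gives the second part for all $j$.

Define $\delta_1=1$ and $\delta_{b+1}=\kappa^2\delta_b\zeta_b/\omega_{b+1}\le\delta_b$ for $b<J$. Put $\delta_{J+1}=0$ and $\mu_j=\delta_j-\delta_{j+1}$. Since $\omega_i\le\zeta_i$, the recursion gives
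\[
\delta_j\zeta_j\le\kappa^{-2(b-j)}\delta_b\omega_b\quad(j<b),\qquad \omega_1\le\kappa^{-2(b-1)}\delta_b\omega_b .
\]
Hence $f_b\le\delta_b/2$. Using $\mu_j\le\delta_j$, the left-hand side of \eqref{C} is at most
\[
\frac{\delta_b}2+6\sqrt r\,\delta_b\Bigl(\frac1{\kappa-1}+\frac1\kappa\Bigr)\le\delta_b .
\]

It remains to estimate $\eta$. We have
\[
\delta_J\zeta_J=\omega_1\kappa^{2(J-1)}\prod_b\frac{\zeta_b}{\omega_b}\le\omega_1\kappa^{2r},
\]
because each of the at most $r$ pairs of neighbours contributes a factor of at most $\kappa^2$. Also $\sum_j\mu_j\zeta_jv_j\le\delta_J\zeta_J\sum_j\kappa^{j-J}\le2\delta_J\zeta_J$. By \eqref{eta},
\[
\eta\le53\sqrt r\,\omega_1\kappa^{2r}\le(625r)^{r+2}a .
\]

\subsection*{Second construction: thresholds in geometric progression}

Here the cost of a threshold depends only on the number of $\sigma_i$ near it. Let
\[
\kappa=2,\qquad \zeta_b=\omega_b=4^{b-1}\omega_1,\qquad g=\lceil\log_2(3\sqrt r)\rceil,\qquad J=L+2g,
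\]
with $L$ chosen below. Call $j$ \emph{active} if $g<j\le g+L$. For an active $j$, let $d_j$ be the number of $i$ with $\omega_{j-g}<\sigma_i\le\omega_{j+g}$. Each $i$ is counted at most $2g$ times, so
\begin{equation}\label{count}
\sum_{j\text{ active}}d_j\le2gr .
\end{equation}

\textbf{The maps.}
Fix an active $j$. Split $z\in E$ by coordinates as $z=z^++z^0+z^-$, according to whether $\sigma_i$ lies above, in, or below the interval $(\omega_{j-g},\omega_{j+g}]$. If $N_1(z)\le1$, then Lemma~\ref{balance}(c) gives
\[
K_a(z^+)\le3\sqrt r\,v_{j+g}\le v_j,\qquad |z^-|_{\rm o}\le3\sqrt r\,\omega_{j-g}v_{j-g}\le\omega_jv_j .
\]
Consequently $K_{\omega_j}(z^0)\le3v_j$.

The vectors $z^0$ form a subspace of dimension $d_j$. Let $S$ be the map of Lemma~\ref{balance}(b) for this subspace and the level $\omega_j$, and put $P_jz=z^++Sz^0$. Then $z-P_jz=z^-+(z^0-Sz^0)$, and
\[
\max\{K_a(P_jz),\ |z-P_jz|_{\rm o}/\omega_j\}\le\bigl(1+3\sqrt{2d_j}\bigr)v_j\le\tfrac92\sqrt{d_j+1}\;v_j .
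\]
So \eqref{S} holds with $\alpha_j=9\sqrt{d_j+1}\le13\sqrt r$.

\textbf{The weights.}
Put $\gamma_1=1$. Let $\gamma_{j+1}=(1-\frac1{24\alpha_j})\gamma_j$ for active $j$, and $\gamma_{j+1}=\gamma_j$ otherwise. By Jensen's inequality and \eqref{count},
\[
\ln\frac1{\gamma_{J+1}}\ge\sum_{j\text{ active}}\frac1{216\sqrt{d_j+1}}\ge\frac{L}{216\sqrt{1+2gr/L}} .
\]
Let $\ell=216\ln(1/\theta)$, and let $L$ be the least integer with $L\ge\sqrt2\,\ell$ and $L^3\ge4gr\ell^2$. Then $\gamma_{J+1}\le\theta\le1/2$. Since $g\le c\ln2r$, we also have
\begin{equation}\label{J}
J\le cr^{1/3}\ln(2r/\theta).
\end{equation}

Define $\mu_j=(\gamma_j-\gamma_{j+1})/(1-\gamma_{J+1})$. These weights have sum $1$ and vanish for inactive $j$, for which we put $P_j=0$. They satisfy
\[
\mu_j\alpha_j\le\gamma_j/12,\qquad \delta_b\ge\gamma_b-\theta .
\]
Moreover $\gamma_j\le\gamma_b$ for $j\ge b$, and $\gamma_j\le(4/3)^{b-j}\gamma_b$ for $j<b$. In particular $f_b=2^{-b}\le\gamma_b/2$. The left-hand side of \eqref{C} is therefore at most
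\[
\frac{\gamma_b}2+\frac{\gamma_b}6\Bigl(\sum_{i\ge1}(2/3)^i+\sum_{i\ge0}2^{-i-1}\Bigr)=\gamma_b\le\delta_b+\theta .
\]
Finally, \eqref{eta} and \eqref{J} give
\[
\eta\le27\sqrt r\,4^J\omega_1\le(2r/\theta)^{cr^{1/3}}a .
\]
Choosing the construction with the smaller $\eta$ proves Lemma~\ref{taper}.\qed

\end{document}
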